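\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\zh}{\hat{\mathbf z}}
\newcommand{\Wb}{\overline W}
\newcommand{\Gb}{\overline{\mathcal G}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Sharp Worst-Case Convergence Time of Distributed\\ Learning for Collective Wisdom Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who pool uncorrelated guesses through the Abelson model reach the most accurate consensus only if their susceptibilities are suitably tuned. Bakovi\'c, Como, Fagnani, Proskurnikov and Tegling proved that a local gradient rule finds such susceptibilities asymptotically, on any strongly connected learning graph with self-loops. We bound the time this takes, for the same rule and under the same assumptions. From every positive initial profile below a fixed optimal one, however unbalanced, the variance is within a factor $1+\varepsilon$ of its minimum after time $C\sqrt{\tau/\lambda}+\log(1/\varepsilon)/(2\lambda)$. Here $C$ is an absolute constant, and $\lambda$ and $\tau$ are the spectral gap and the maximal commute time of an explicit reversible Markov chain. For $\varepsilon\le1/10$, no bound in terms of $\lambda$, $\tau$ and $\varepsilon$ is better by more than a constant factor. The coefficient $1/(2\lambda)$ is exact whenever the learning weights are symmetric. We derive scaling laws in the number of agents, and show that when opinions and susceptibilities evolve together, the excess variance is at most quadratic in the ratio of their timescales.
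\end{abstract}

\section{Introduction}

A group can estimate an unknown quantity far better than its typical member, as Galton observed more than a century ago~\cite{Galton}. Once the members talk to each other, the quality of the outcome depends on how influence is distributed among them~\cite{GolubJackson}. A central and poorly informed individual may spoil the collective estimate, unless she compensates by yielding readily to others. It is therefore natural to ask whether individuals can learn how much to yield, and whether they can learn it before the discussion is over.

For the French--DeGroot model, the first question was posed as a game by Como, Fagnani and Proskurnikov~\cite{CFP22}, who later proved convergence of the best-response dynamics~\cite{CFP25}. The costs in that game depend on the whole population. Tian et al.~\cite{Tian} recently optimized susceptibilities in the Friedkin--Johnsen model, with the collective bias as the objective. The work closest to ours is that of Bakovi\'c, Como, Fagnani, Proskurnikov and Tegling~\cite{Bakovic} on the Abelson model~\cite{Abelson}. There, each agent descends the gradient of a variance computed over her own neighborhood. The main result, \cite[Theorem~4]{Bakovic}, is that every positive solution converges to a globally optimal profile. It is proved by rewriting the rule as a nonlinear consensus system and applying~\cite{Lin}, and it gives no rate.

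General results on time-varying consensus~\cite{Moreau} show that each individual trajectory converges exponentially. However, the coupling weights degenerate when some agents are much more stubborn than their neighbors, so estimates obtained in this way deteriorate with the initial condition. Linearization describes only the last phase of the evolution, and we shall see that the preceding phase can be much longer. We are not aware of an earlier bound for these dynamics that is uniform in the initial imbalance or polynomial in the number of agents.

Our tools come from nonlinear diffusion and Markov chains. Combining $L^p$ norms and entropies with functional inequalities is standard for porous medium equations~\cite{DGGW,ErbarMaas}, for which bounds independent of the initial data are also a classical theme~\cite{Vazquez}. Dirichlet forms, spectral gaps and commute times are treated in~\cite{AldousFill}. The learning rule is not a porous medium equation, and the step that makes these tools available is a two-sided comparison with such equations, with an exponent adapted to the current imbalance.

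\subsection{Contributions and paper outline}

We strengthen \cite[Theorem~4]{Bakovic}, with no additional assumption, to a non-asymptotic bound that depends on the initial profile only through an upper bound on its entries. We show that the bound is optimal as a function of the two network parameters in it, and that strong connectivity is necessary for any uniform bound. For unit variances, initial profiles below an optimal one with entries at most one, and unweighted undirected learning graphs with neighborhoods of size at most $\Delta$, the worst-case time is of order $n^2\Delta^3\log(1/\varepsilon)$ for small $\varepsilon$. On sparse directed graphs it can be exponential in $n$. Finally, we bound the loss of accuracy when opinions and susceptibilities evolve in parallel on separate timescales, a problem raised in \cite[Section~V]{Bakovic}.

Section~\ref{sec:model} recalls the model and states the results. The two theorems are proved in Section~\ref{sec:analysis}. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:conc} concludes. The corollaries are proved in the Appendix.

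\section{Problem setup}\label{sec:model}

\subsection{Notation}

We write $\one$ for the all-ones vector and $[f]$ for the diagonal matrix with diagonal $f\in\mathbb R^n$. Inequalities, products, powers and logarithms of vectors are entrywise, and $\osc f=\max_if_i-\min_if_i$. For a probability vector $p$, we let $\Var_p(f)=\min_c\sum_ip_i(f_i-c)^2$, which is at most $(\osc f)^2/4$. The positive part of $s$ is $s_+$. A constant is \emph{absolute} if it depends on none of the data, including $n$.

\subsection{The Model}

The model is that of~\cite{Bakovic}. The agents $\mc V=\{1,\dots,n\}$, $n\ge2$, are the nodes of two weighted directed graphs: a social network $\mc G$ with weight matrix $W\ge0$, and a learning graph $\Gb$ with weight matrix $\Wb\ge0$. A link $(i,j)$ is present when the corresponding weight is positive.

\begin{assumption}\label{a1}
$\mc G$ is strongly connected.
\end{assumption}

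\begin{assumption}\label{a2}
$\Gb$ is strongly connected, and $\Wb_{ii}>0$ for all $i$.
\end{assumption}

Let $\mc L=[W\one]-W$, and let $\mu>0$ be the probability vector with $\mc L^\top\mu=0$. Agent $i$ starts from the guess $x_i(0)=\theta+\xi_i$, where the errors $\xi_i$ are uncorrelated, with mean zero and variances $\sigma_i^2\in(0,\infty)$. Given a susceptibility profile $\bz>0$, the opinions follow $\dot\bx=-[\bz]\mc L\bx$. By \cite[Propositions~1 and~2]{Bakovic}, they reach an unbiased consensus with variance
\[
v(\bz)=\Big(\sum_j\frac{\mu_j}{z_j}\Big)^{-2}\sum_j\frac{\mu_j^2\sigma_j^2}{z_j^2}\ \ge\ v^*:=\Big(\sum_j\sigma_j^{-2}\Big)^{-1},
\]
and equality holds exactly on the ray $\mc Z^*=\{c[\mu]\sigma^2:c>0\}$. The learning rule is
\begin{equation}\label{eq:z}
\dot z_i=-\frac{\partial u_i}{\partial z_i}(\bz),\qquad
u_i(\bz)=\Big(\sum_j\Wb_{ij}\frac{\mu_j}{z_j}\Big)^{-2}\sum_j\Wb_{ij}\frac{\mu_j^2\sigma_j^2}{z_j^2}.
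\end{equation}

If $\bz(t)$ solves \eqref{eq:z}, then so does $c\,\bz(t/c^2)$ for every $c>0$. A statement about time must therefore fix a scale. We fix $\zh\in\mc Z^*$ and consider all initial conditions $0<\bz(0)\le\zh$. Every positive profile is of this kind for some $\zh$, and the agents may be arbitrarily close to stubborn. Put
\[
y_i=\frac{\hat z_i}{z_i},\qquad \rho=\frac{\max_iy_i}{\min_iy_i},\qquad p_i=\frac{v^*}{\sigma_i^2}.
\]
The \emph{imbalance} $\rho$ equals one exactly on $\mc Z^*$. As $\mu_i/z_i$ is proportional to $p_iy_i$, the relative excess variance is
\begin{equation}\label{eq:gap}
\gamma(\bz):=\frac{v(\bz)}{v^*}-1=\frac{\Var_p(\by)}{(p^\top\by)^2}\le\frac{(\rho-1)^2}4 .
\end{equation}
The \emph{learning time} is
\[
T(\varepsilon)=\inf\{T\ge0:\ \gamma(\bz(t))\le\varepsilon\ \text{ for all } t\ge T\text{ and all }0<\bz(0)\le\zh\}.
\]

To describe it, define
\begin{equation}\label{eq:Q}
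d_i=\sum_j\frac{\Wb_{ij}}{\sigma_j^2},\qquad P_{ij}=\frac{\Wb_{ij}}{d_i\sigma_j^2},\qquad \kappa_i=\frac{2P_{ii}}{d_i\hat z_i^2},\qquad Q=[\kappa](P-I).
\end{equation}
The matrix $Q$ is the linearization of \eqref{eq:z} at $\zh$ in the variables $\by$. It generates an irreducible Markov chain, whose invariant distribution we call $\pi$. Write $\av f=\pi^\top f$. Since $\pi^\top Q=0$,
\[
D(f):=\frac12\sum_{i,j}\pi_i\kappa_iP_{ij}(f_i-f_j)^2=-\av{f\,Qf}.
\]
The two network parameters are the following extrema over nonconstant $f$:
\begin{equation}\label{eq:par}
\lambda=\min_f\frac{D(f)}{\Var_\pi(f)},\qquad \tau=\max_f\frac{(\osc f)^2}{D(f)}.
\end{equation}
They are the spectral gap and the maximal commute time of the reversible chain obtained by averaging $Q$ with its time reversal~\cite{AldousFill}. Only the definitions \eqref{eq:par} are used in the proofs. They imply $\tau\lambda\ge4$. We set
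\[
t_*=\sqrt{\tau/\lambda},\qquad R_*=\sqrt{\tau\lambda}\ge2,\qquad\text{so that}\qquad t_*=R_*/\lambda=\tau/R_*.
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumptions~\ref{a1} and~\ref{a2}, every solution of \eqref{eq:z} with $0<\bz(0)\le\zh$ is positive for all $t\ge0$, converges to a point $\bz(\infty)\in\mc Z^*$, and satisfies
\begin{equation}\label{eq:main}
\max_i\Big|\frac{z_i(t)}{z_i(\infty)}-1\Big|\le\rho(t)-1\le e^{-\lambda(t-Ct_*)}\qquad\text{for all }t\ge Ct_*.
\end{equation}
In particular, for every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:T}
T(\varepsilon)\le C\sqrt{\frac\tau\lambda}+\frac1{2\lambda}\log\frac1\varepsilon .
\end{equation}
\end{theorem}

The next theorem shows that both terms in \eqref{eq:T} are needed, and so is the connectivity assumption.

\begin{theorem}\label{thm:sharp}
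Let Assumption~\ref{a1} hold.
\begin{enumerate}
\item[(a)] If Assumption~\ref{a2} holds and $\Wb$ is symmetric, then $T(\varepsilon)/\log(1/\varepsilon)\to1/(2\lambda)$ as $\varepsilon\to0$.
\item[(b)] There is an absolute $c>0$ with the following property. Every pair $\lambda,\tau>0$ with $\tau\lambda\ge4$ arises from an instance satisfying both assumptions in which $T(\varepsilon)\ge c\,(\sqrt{\tau/\lambda}+\lambda^{-1}\log(1/\varepsilon))$ for all $\varepsilon\le1/10$.
\item[(c)] If $\Gb$ has all self-loops but is not strongly connected, then $T(\varepsilon)=\infty$ for all $\varepsilon<\min_ip_i^2/4$.
\end{enumerate}
\end{theorem}

As noted in \cite[Section~IV]{Bakovic}, an agent sees only her neighborhood, so the rule is cheap to run on a large sparse graph. The time it needs is described by our first corollary. Recall that $\Gb$ is \emph{balanced} if $\Wb\one=\Wb^\top\one$, as is every undirected graph.

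\begin{corollary}\label{cor:size}
Consider instances satisfying Assumptions~\ref{a1} and~\ref{a2} with $\sigma_i=1$, $\Wb_{ij}\in\{0,1\}$ and $d_i\le\Delta$ for all $i,j$, and with $\zh\le\one$. There are absolute constants $C_1,c_1>0$ such that:
\begin{enumerate}
\item[(a)] if $\Gb$ is balanced, then $T(\varepsilon)\le C_1n^2\Delta^3\log(1/\varepsilon)$ for all $\varepsilon\le1/2$;
\item[(b)] for all integers $3\le\Delta\le n$, some undirected instance has $T(\varepsilon)\ge c_1n^2\Delta^3\log(1/\varepsilon)$ for all $\varepsilon\le c_1$;
\item[(c)] for every even $n\ge12$, some directed instance with $\Delta=3$ has $T(10^{-3})\ge(3/2)^{n/2}/64$.
\end{enumerate}
\end{corollary}

Suppose now that the discussion does not wait for the learning to finish. For a solution $\bz(\cdot)$ of \eqref{eq:z} and a timescale ratio $\eta>0$, consider
\begin{equation}\label{eq:co}
\dot\bx(t)=-[\bz(t/\eta)]\,\mc L\,\bx(t).
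\end{equation}
Let $\Omega=\sum_ip_i\hat z_i\sum_{j\ne i}W_{ij}$ be the mean rate of opinion exchange at $\zh$.

\begin{corollary}\label{cor:co}
Under Assumptions~\ref{a1} and~\ref{a2}, for every deterministic $0<\bz(0)\le\zh$ and every $\eta>0$, system \eqref{eq:co} reaches a consensus with mean $\theta$ and variance $v_\eta$, where
\[
0\le v_\eta-v^*\le(C+1)^2\,\eta^2\,\Omega^2\,\frac\tau\lambda\,\max_i\sigma_i^2 .
\]
The order $\eta^2$ is attained: if $n=2$ and $\bz(0)\notin\mc Z^*$, then $(v_\eta-v^*)/\eta^2$ has a positive limit as $\eta\to0$.
\end{corollary}

\section{Analysis}\label{sec:analysis}

We first compare the dynamics with nonlinear diffusions generated by $Q$. This gives a family of Lyapunov functions, one for each scale of the imbalance. Together they bring $\rho$ close to one in time $O(t_*)$, after which an entropy estimate gives the rate $\lambda$.

\subsection*{The dynamics in the variables $\by$}

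The change of variables is taken from~\cite{Bakovic}, up to a constant factor. We have $u_i=(P\by^2)_i/(d_i(P\by)_i^2)$ and $\dot y_i=-(y_i^4/\hat z_i^2)\,\partial u_i/\partial y_i$. Hence
\begin{equation}\label{eq:y}
\dot y_i=\sum_jm_{ij}(\by)(y_j-y_i),\qquad m_{ij}(\by)=\kappa_iP_{ij}\frac{y_i^4y_j}{(P\by)_i^3}\ge0 .
\end{equation}
It follows that $\max_iy_i$ is nonincreasing and $\min_iy_i$ is nondecreasing, whether or not $\Gb$ is connected. The vector field is smooth on the positive orthant, so solutions are unique and global. We shall use throughout that $\by(t)\ge\one$ and that $\rho(t)$ is nonincreasing.

For fixed $i$, let $s$ be a random variable equal to $y_j/y_i$ with probability $P_{ij}$. It takes values in $[1/\rho,\rho]$, and \eqref{eq:y} reads
\begin{equation}\label{eq:N}
\dot y_i=\kappa_iy_i^3N_i,\qquad N_i=\frac{\E[s(s-1)]}{(\E s)^3}.
\end{equation}

\begin{proposition}\label{prop:cmp}
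Let $R\ge1$, let $\alpha\ge9R$ be an integer, and let $s$ be a random variable with values in $[1/R,R]$. Then $N=\E[s(s-1)]/(\E s)^3$ satisfies
\[
1-\E s^{-\alpha}\le\alpha N\le\E s^\alpha-1 .
\]
\end{proposition}

\begin{proof}
The polynomial $g(x)=1+x+\dots+x^{\alpha-1}-\alpha x$ is convex on $[0,\infty)$, with $g(1)=0$ and $g(1/(2R))\le2-\alpha/(2R)<0$. Thus $g\le0$ on $[1/R,1]$ and $g\ge0$ on $[1,\infty)$. Multiplying by $x-1$ gives
\begin{equation}\label{eq:scalar}
x^\alpha-1\ge\alpha x(x-1)\qquad\text{for all }x\ge1/R.
\end{equation}

Let $S=\E s$. Since $\E s^2\ge S^2$, we have $N\ge S^{-1}(1-S^{-1})$. By \eqref{eq:scalar} at $x=1/S$ and Jensen's inequality, $\alpha N\ge1-S^{-\alpha}\ge1-\E s^{-\alpha}$. This is the lower bound.

For the upper bound, put $J_+=\E[s(s-1)_+]$ and $J_-=\E[s(1-s)_+]$, so that $N=(J_+-J_-)/S^3$. If $S\ge1$, then $J_+-J_-\ge S^2-S\ge0$, and so $N\le J_+-J_-$. The last inequality also holds if $S<1$ and $J_+\le J_-$. In both cases the claim follows by taking expectations in \eqref{eq:scalar}.

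There remains the case $S<1$, $J_+>J_-$. Here $J_+>\E(1-s)_+/R\ge(1-S)/R$. For $x\ge0$, the arithmetic--geometric mean inequality, the bound $(\alpha-1)/2\ge3R+1$ and Bernoulli's inequality give
\[
(1+x)^\alpha-1=x\sum_{k=0}^{\alpha-1}(1+x)^k\ge\alpha x(1+x)^{(\alpha-1)/2}\ge\alpha(1+x)\psi(x),
\]
where $\psi(x)=x(1+Rx)^3$ is convex on $[0,\infty)$. Jensen's inequality for the probability measure with density $s/S$ yields
\[
\E(s^\alpha-1)_+\ge\alpha\,\E\big[s\,\psi((s-1)_+)\big]\ge\alpha S\,\psi\Big(\frac{J_+}S\Big)=\alpha J_+\Big(1+\frac{RJ_+}S\Big)^3\ge\frac{\alpha J_+}{S^3}.
\]
By \eqref{eq:scalar}, $\E(1-s^\alpha)_+\le\alpha J_-\le\alpha J_-/S^3$. Subtracting completes the proof.
\end{proof}

\subsection*{A family of Lyapunov functions}

For $q\ne0$, let $M_q=\av{\by^q}^{1/q}$ be the power mean of order $q$. It is nondecreasing in $q$ and lies between $\min_iy_i$ and $\max_iy_i$. For an integer $\alpha\ge2$, define
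\[
F=\alpha\log\frac{M_{2\alpha-2}}{M_{-2\alpha-2}},\qquad\text{so that}\qquad0\le F\le\alpha\log\rho .
\]

\begin{proposition}\label{prop:F}
At every time at which $\alpha\ge9\rho$,
\begin{equation}\label{eq:F}
-\dot F\ \ge\ \max\Big\{\lambda\big(1-e^{-F/2}\big),\ \ \frac{(\rho-1)^2}\tau,\ \ \frac{(1-1/\rho)^2}\tau\big(\rho^\alpha e^{-F}\big)^{1/2}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Put $f=\by^\alpha$, $g=\by^{-\alpha}$, $A=\av{\by^{2\alpha-2}}$ and $B=\av{\by^{-2\alpha-2}}$. Proposition~\ref{prop:cmp} says that
\[
-\frac{(Qg)_i}{g_i}\le\alpha\kappa_iN_i\le\frac{(Qf)_i}{f_i}.
\]
By \eqref{eq:N}, $\dot A=(2\alpha-2)\av{f^2\kappa N}$ and $\dot B=-(2\alpha+2)\av{g^2\kappa N}$. Since $F=\frac{\alpha}{2\alpha-2}\log A+\frac\alpha{2\alpha+2}\log B$, we obtain
\begin{equation}\label{eq:diss}
-\dot F\ge\frac{D(f)}A+\frac{D(g)}B .
\end{equation}

For the first bound, use the inner product $(\cdot,\cdot)$ with weights $\pi_iy_i^{-2}$. The vectors $\tilde f=f/\sqrt A$ and $\tilde g=g/\sqrt B$ have unit norm, and
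\[
0<(\tilde f,\tilde g)=\frac{\av{\by^{-2}}}{\sqrt{AB}}
=\frac{M_{-2\alpha-2}^{\alpha+1}}{M_{-2}^{2}\,M_{2\alpha-2}^{\alpha-1}}
\le\Big(\frac{M_{-2\alpha-2}}{M_{2\alpha-2}}\Big)^{\alpha-1}\le e^{-F/2}.
\]
Let $\mathbf e$ be a constant vector of unit norm. The weights are at most $\pi_i$, so $\Var_\pi(\tilde f)\ge1-(\tilde f,\mathbf e)^2$, and likewise for $\tilde g$. The sum $(\tilde f,\mathbf e)^2+(\tilde g,\mathbf e)^2$ is at most the largest eigenvalue of the Gram matrix of $\tilde f,\tilde g$, which is $1+(\tilde f,\tilde g)$. By \eqref{eq:par}, the right side of \eqref{eq:diss} is therefore at least $\lambda(1-e^{-F/2})$.

For the other two bounds, let $y_+=\max_iy_i\ge\rho$ and $y_-=\min_iy_i\ge1$. Put $a=y_+/M_{2\alpha-2}\ge1$ and $b=M_{-2\alpha-2}/y_-\ge1$. We have $\osc f\ge y_+^\alpha(1-1/\rho)$ and $\osc g\ge y_-^{-\alpha}(1-1/\rho)$. Hence \eqref{eq:par} and \eqref{eq:diss} give
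\[
-\dot F\ge\frac{(1-1/\rho)^2}\tau\big(y_+^2a^{2\alpha-2}+y_-^2b^{2\alpha+2}\big).
\]
The last factor is at least $\rho^2$. It is also at least $\max\{a,b\}^\alpha\ge(ab)^{\alpha/2}=(\rho^\alpha e^{-F})^{1/2}$.
\end{proof}

The first two bounds in \eqref{eq:F} are comparable when $\rho$ is near $R_*$, which is the origin of the geometric mean $t_*$. The third handles extreme values carried by agents of very small weight $\pi_i$.

\begin{proposition}\label{prop:burn}
For every $\delta\in(0,1]$ there is $C_\delta$, depending on $\delta$ only, such that $\rho(C_\delta t_*)\le1+\delta$ for all $0<\bz(0)\le\zh$.
\end{proposition}

\begin{proof}
Let $\beta=\sqrt{1+\delta}$ and $R=\beta^k$ for an integer $k\ge3$. Suppose that $\rho(t_0)\le R$. We bound the length of time after $t_0$ during which $\rho>R/\beta$. During this time,
\[
1-1/\rho\ge\frac\delta{1+\delta}\ge\frac\delta2,\qquad \rho-1\ge\frac{R\delta}{\beta(1+\delta)}\ge\frac{R\delta}3 .
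\]
Choose
\[
\omega=\max\{R,R_*\},\qquad \alpha=\Big\lceil\frac{10\sqrt{R\omega}}{\log\beta}\Big\rceil,\qquad\ell=\alpha\log\beta .
\]
Then $\alpha\ge9R$ and $10\sqrt{R\omega}\le\ell\le11\sqrt{R\omega}$. Thus \eqref{eq:F} holds for all $t\ge t_0$, and $F(t_0)\le k\ell$.

As long as $F>(k-2)\ell$, we have $F\ge10$. Since $\lambda=R_*^2/\tau$, the first two bounds in \eqref{eq:F} give $-\dot F\ge\delta^2\omega^2/(9\tau)$. This stage lasts at most $18\ell\tau/(\delta^2\omega^2)$.

Afterwards $U:=(k-1)\ell-F$ is at least $\ell$, and $\rho^\alpha e^{-F}\ge e^U$. The third bound gives $\dot U\ge\delta^2e^{U/2}/(4\tau)$, that is, $\frac d{dt}e^{-U/2}\le-\delta^2/(8\tau)$. As $e^{-U/2}$ stays positive, this stage lasts at most $8\tau e^{-\ell/2}/\delta^2$. Moreover, $e^{-\ell/2}\le e^{-5\sqrt\omega}\le\omega^{-2}$.

Adding the two stages, $\rho$ drops from $R$ to $R/\beta$ within time
\[
\frac{206\,\tau\sqrt{R\omega}}{\delta^2\omega^2}=\frac{206\,t_*}{\delta^2}\min\Big\{\sqrt{\frac R{R_*}},\ \frac{R_*}R\Big\}.
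\]
Summed over all $R=\beta^k$, the minima form two geometric series, with total at most $2/(1-\beta^{-1/2})$. Whatever the value of $\rho(0)$, we therefore have $\rho\le\beta^2$ at time $C_\delta t_*$, where $C_\delta=412\,\delta^{-2}/(1-\beta^{-1/2})$.
\end{proof}

\subsection*{The entropy near the optimal set}

Put $w=\by^{-2}\le\one$, $\bar w=\av w$, $h=\log w$ and $H=\av{w\log(w/\bar w)}\ge0$.

\begin{proposition}\label{prop:H}
There is an absolute constant $K\ge1$ such that, whenever $\rho\le2$,
\begin{gather}
\dot w=Qh+r\quad\text{with}\quad\av{|r|}\le KD(h),\label{eq:w}\\
\dot H\le-\big(1-2K(\rho-1)\big)D(h),\qquad H\le\frac{\Var_\pi(h)}2\le\frac{D(h)}{2\lambda}.\label{eq:H}
\end{gather}
\end{proposition}

\begin{proof}
In the notation of \eqref{eq:N}, $\dot w_i=-2\kappa_iN_i$ and $(Qh)_i=-2\kappa_i\E\log s$. For $s\in[1/2,2]$ we have, with absolute implied constants,
\[
\E[s(s-1)]=\E\log s+O(\E\log^2s),\qquad(\E s)^{-3}=1+O(\E|\log s|).
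\]
As $(\E|\log s|)^2\le\E\log^2s$, it follows that $N_i=\E\log s+O(\E\log^2s)$. Thus $|r_i|=O\big(\kappa_i\sum_jP_{ij}(h_i-h_j)^2\big)$, which proves \eqref{eq:w}.

Next, $\dot H=\av{\dot w\log(w/\bar w)}=-D(h)+\av{r\log(w/\bar w)}$, and $|\log(w_i/\bar w)|\le2\log\rho\le2(\rho-1)$. This gives the bound on $\dot H$.

Finally, $H$ is the minimum over $c>0$ of $\av{w\log(w/c)-w+c}$. For $c=e^{\av h}$, the $i$th entry of this expression is $\int_{\av h}^{h_i}(x-\av h)e^x\,dx$. It is at most $(h_i-\av h)^2/2$, because $h\le0$.
\end{proof}

\subsection*{The proof of Theorem~\ref{thm:main}}

Write $\delta(t)=\rho(t)-1$, and let $\delta_0=1/(8K)$ and $t_1=C_{\delta_0}t_*$. By Proposition~\ref{prop:burn}, $\delta(t)\le\delta_0$ for $t\ge t_1$. For such $t$ we have $\delta\le\osc h\le2\delta$. Hence \eqref{eq:H} gives $H(t_1)\le1$ and
\[
\dot H\le-\frac{D(h)}2\le-\max\Big\{\lambda H,\ \frac{\delta^2}{2\tau}\Big\}.
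\]
The first term gives $H(t)\le e^{-\lambda(t-t_1)}$. Integrating the second over $[t,t+1/\lambda]$, and using that $\delta$ is nonincreasing and $H\ge0$, we get
\begin{equation}\label{eq:smooth}
\delta(t+1/\lambda)\le2R_*\sqrt{H(t)}\qquad\text{for }t\ge t_1 .
\end{equation}
Together these bounds show that $\lambda\int_{t_1}^\infty\delta(t)\,dt\le1+4R_*\le5R_*$.

We now use \eqref{eq:H} in the sharper form $\dot H\le-2\lambda(1-2K\delta)H$. It yields
\[
H(t)\le\exp\big(-2\lambda(t-t_1)+20KR_*\big).
\]
Insert this in \eqref{eq:smooth} and note that $1+\log(2R_*)\le2R_*$. For $t\ge t_1+1/\lambda$,
\[
\delta(t)\le\exp\big(-\lambda(t-t_1)+(10K+2)R_*\big).
\]
Since $R_*=\lambda t_*$, this is the second inequality in \eqref{eq:main}, with $C=C_{\delta_0}+10K+2$.

The nested intervals $[\min_iy_i(t),\max_iy_i(t)]$ consequently shrink to a point $\zeta\ge1$. So $\bz(\infty)=\zh/\zeta\in\mc Z^*$, and $z_i(t)/z_i(\infty)=\zeta/y_i(t)$ lies in $[1/\rho(t),\rho(t)]$. This proves \eqref{eq:main}, and \eqref{eq:T} follows from \eqref{eq:gap}.\hfill$\square$

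\subsection*{The proof of Theorem~\ref{thm:sharp}}

We begin with a lower bound valid for all symmetric learning weights. Let $\chi=\max_i\pi_i/p_i$ and $a_0=1/(80K)$.

\begin{proposition}\label{prop:low}
Under Assumptions~\ref{a1} and~\ref{a2}, if $\Wb$ is symmetric, then for all $a\in(0,a_0]$ and $\varepsilon>0$,
\begin{equation}\label{eq:low}
T(\varepsilon)\ge\frac{1-2a}{2\lambda}\log\frac{a^2}{32\,\chi\,\tau\lambda\,\varepsilon}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:Q}, $Q$ is reversible, with $\pi_i$ proportional to $d_i/(\kappa_i\sigma_i^2)$. So there is $\varphi$ with $Q\varphi=-\lambda\varphi$, $\av\varphi=0$ and $\max_i|\varphi_i|=1$. Let $\nu=\av{\varphi^2}$. Then $1\le(\osc\varphi)^2\le\tau D(\varphi)=\tau\lambda\nu$.

Start from $w(0)=(1-a)\one+a\varphi$. All entries of $w(t)$ remain in $[1-2a,1]$. In particular $\bar w\ge7/8$ and $\rho-1\le2a\le1/(8K)$, so $\dot H\le-\frac34D(h)$ by \eqref{eq:H}.

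Let $X=\av{\varphi w}$. We have $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, and $\Var_\pi(w)\le\Var_\pi(h)$ because $h\le0$. Hence
\[
\av{\varphi h}=\av{\varphi\log(w/\bar w)}\le\frac X{\bar w}+\frac{\Var_\pi(w)}{\bar w^2}\le\frac X{\bar w}+\frac{2D(h)}\lambda .
\]
By \eqref{eq:w} and reversibility,
\[
\dot X\ge-\lambda\av{\varphi h}-KD(h)\ge-\lambda X/\bar w-3KD(h).
\]
Set $Y=X-20KH$. Since $\lambda H/\bar w\le\frac47D(h)$,
\[
\dot Y\ge-\frac{\lambda Y}{\bar w}+K\Big(15-\frac{80}7-3\Big)D(h)\ge-\frac{\lambda Y}{\bar w}.
\]
Initially $X=a\nu$ and $H\le\Var_\pi(w)/\bar w\le2a^2\nu$, so $Y(0)\ge a\nu/2$. Therefore $X(t)\ge Y(t)\ge\frac12a\nu\,e^{-\lambda t/(1-2a)}$.

The map $y\mapsto y^{-2}$ is $2$-Lipschitz on $[1,\infty)$, and $(p^\top\by)^2\le2$. With \eqref{eq:gap} and the Cauchy--Schwarz inequality, this gives
\[
\gamma(\bz(t))\ge\frac{\Var_\pi(\by)}{2\chi}\ge\frac{\Var_\pi(w)}{8\chi}\ge\frac{X^2}{8\chi\nu}\ge\frac{a^2}{32\chi\tau\lambda}\,e^{-2\lambda t/(1-2a)},
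\]
and \eqref{eq:low} follows.
\end{proof}

\emph{Part (a).} Divide \eqref{eq:T} and \eqref{eq:low} by $\log(1/\varepsilon)$, let $\varepsilon\to0$, and then let $a\to0$.

\emph{Part (b).} Take $n=2$, $\sigma_1=\sigma_2=1$ and $\Wb_{ij}=1$ for all $i,j$. Any $\zh$ with $0<\hat z_1\le\hat z_2$ is optimal for the social network $W_{12}=\hat z_2$, $W_{21}=\hat z_1$. The off-diagonal entry in row $i$ of $Q$ is $1/(4\hat z_i^2)$, so
\[
\lambda=\frac{\hat z_1^{-2}+\hat z_2^{-2}}4,\qquad\tau=4(\hat z_1^2+\hat z_2^2),\qquad R_*=\frac{\hat z_1}{\hat z_2}+\frac{\hat z_2}{\hat z_1},\qquad t_*=4\hat z_1\hat z_2 .
\]
Every pair with $\tau\lambda\ge4$ is obtained in this way.

Here $u_1=u_2=v$ is homogeneous of degree zero, so $z_1^2+z_2^2$ is conserved by Euler's identity. Start from $\bz(0)=(\hat z_1,\hat z_1/6)$. As long as $z_2\le\hat z_1/3$, we have $z_1^2\ge\frac89\hat z_1^2$, whence $y_1\le3/2$ and $y_2\ge3$. During this time $\gamma=(\rho-1)^2/(\rho+1)^2\ge1/9$, and \eqref{eq:y} gives
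\[
\dot z_2=\frac2{\hat z_2}\,\frac{y_1y_2^2(y_2-y_1)}{(y_1+y_2)^3}\le\frac3{\hat z_2}.
\]
Hence $T(\varepsilon)\ge\hat z_1\hat z_2/18=t_*/72$ for $\varepsilon\le1/10$.

On the other hand, $\chi\le2$ and $\log R_*\le\lambda t_*$. So \eqref{eq:low} with $a=a_0$ gives $T(\varepsilon)\ge\log(1/\varepsilon)/(4\lambda)-C't_*$ for an absolute $C'$. The two lower bounds together prove (b).

\emph{Part (c).} There is a nonempty set $\mc S\subsetneq\mc V$ that no link of $\Gb$ leaves. For $L\ge4$, start from $y_j=L$ on $\mc S$ and $y_j=1$ elsewhere. Then $y_j(t)=L$ on $\mc S$ for all $t$. If no link enters $\mc S$, the solution is constant. Otherwise pick $i\notin\mc S$ and $j\in\mc S$ with $P_{ij}>0$. By \eqref{eq:y},
\[
\dot y_i\le\frac{\kappa_iy_i^4L}{(P\by)_i^2}\le\frac{\kappa_iy_i^4}{P_{ij}^2L},
\]
so $y_i\le2$ up to time $P_{ij}^2L/(16\kappa_i)$. In both cases, taking $L$ large keeps $\rho\ge2$ for an arbitrarily long time. By \eqref{eq:gap}, $\rho\ge2$ implies $\gamma\ge\min_ip_i^2/4$.\hfill$\square$

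\begin{remark}
Part (b) is a statement about the worst instance with given $\lambda$ and $\tau$. We do not claim that the transient lasts a time of order $t_*$ on every graph, nor that $1/(2\lambda)$ is the exact coefficient for nonsymmetric $\Wb$.
\end{remark}

\section{Examples}\label{sec:ex}

In both examples the variances and the link weights equal one, $W$ is symmetric, and $\zh=\one$. Then $Q_{ij}=2\Wb_{ij}/d_i^3$ for $i\ne j$.

Consider first the learning graph of \cite[Section~IV]{Bakovic}, two triangles joined by a link, with self-loops. Here $d=(3,3,4,4,3,3)$ and $\sum_id_i^3=236$. The largest effective resistance with unit conductances is $7/3$, so $\tau=\frac{236}2\cdot\frac73\approx275$. The slowest mode has the form $(a,a,b,-b,-a,-a)$, and $\lambda=(43-\sqrt{985})/432\approx0.0269$. Thus $t_*\approx101$, and $T(\varepsilon)/\log(1/\varepsilon)$ tends to $1/(2\lambda)\approx18.6$.

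The complete graph shows that linearization can misjudge the time even in a homogeneous population. Here $\lambda=2/n^2$ and $\tau=n^3$, so $t_*=n^{5/2}/\sqrt2$ exceeds $1/\lambda$ by the factor $\sqrt{2n}$. Start from $z_1=1$ and $z_2=\dots=z_n=1/(6\sqrt n)$. As in the proof of Theorem~\ref{thm:sharp}(b), $\sum_iz_i^2$ is conserved. While $z_2\le1/(3\sqrt n)$, we therefore have $y_1\le3/2$ and $\rho\ge2$, and \eqref{eq:y} gives $\dot z_2\le24/n^3$. The imbalance stays at least $2$ until time $n^{5/2}/144$, so the delay $Ct_*$ in \eqref{eq:main} has the right order on this graph.

\section{Conclusions}\label{sec:conc}

On a strongly connected learning graph with self-loops, the rule of~\cite{Bakovic} removes any initial imbalance in time $O(\sqrt{\tau/\lambda})$ and then converges at rate at least $\lambda$, where $\lambda$ and $\tau$ are computed at an optimal profile dominating the initial one. This bound is optimal in terms of these two parameters. It also tells how fast learning should be, relative to the discussion, for the consensus to be nearly optimal.

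Several questions remain. One is to find the order of the transient on each individual graph. Another is to allow the learning graph to vary in time, in which case our Lyapunov functions lose their fixed reference measure $\pi$. Correlated guesses, proposed for study in~\cite{Bakovic}, are not covered by our analysis.

\appendix

\subsection{Proof of Corollary~\ref{cor:size}}

\emph{Part (a).} Here $\kappa_iP_{ij}=2\Wb_{ij}/(\hat z_i^2d_i^3)$. Let $Z=\sum_i\hat z_i^2d_i^3\le n\Delta^3$. Since $\Gb$ is balanced,
\[
\pi_i=\frac{\hat z_i^2d_i^3}Z,\qquad D(f)=\frac1Z\sum_{i,j}\Wb_{ij}(f_i-f_j)^2 .
\]
The Cauchy--Schwarz inequality along a path from a maximum to a minimum of $f$ gives $\tau\le nZ\le n^2\Delta^3$. As $t_*\le\tau/2$ and $1/\lambda\le\tau/4$, the claim follows from \eqref{eq:T}.

In the other two parts we take $W$ symmetric and $\zh=\one$. The graphs are of the types known to slow down random walks and linear consensus~\cite{AldousFill,OT}.

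\emph{Part (b).} Let $k=\lfloor n/3\rfloor\ge n/5$ and $l=\lfloor(\Delta-1)/2\rfloor\ge1$. Take the undirected path $1,\dots,n$ with self-loops. Within the block of the first $k$ nodes, and within that of the last $k$, also join all pairs with $|i-j|\le l$. Then $d_i\le\Delta$ for all $i$, and $d_i\ge\min\{k,l+1\}\ge\Delta/5$ in the blocks. Hence $Z\ge5^{-4}n\Delta^3$ and $\chi\le5^4$, and each block has $\pi$-measure at least $5^{-4}$.

Let $f$ be $0$ on the first block, $1$ on the last, and affine in between. Then $\Var_\pi(f)\ge5^{-8}$ and $D(f)=2/(Z(n-2k+1))\le6/(nZ)$. So $1/\lambda\ge5^{-8}nZ/6$, and $\tau\lambda\le6\cdot5^8$. Now \eqref{eq:low} with $a=a_0$ gives the claim.

\emph{Part (c).} Let $n=2k$ and label the nodes $\pm1,\dots,\pm k$. Node $i\ge1$ has links to $i$, $i-1$ and $k$, where the index $0$ stands for node $-1$. The links of the negative nodes are the mirror images of these. The graph is strongly connected, and $2\le d_i\le3$.

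Start from $y_i=2$ and $y_{-i}=1$ for $i\ge1$. All entries stay in $[1,2]$. The weights in \eqref{eq:y} thus satisfy $m_{ij}\le8$, and $m_{i,i-1}\le2m_{ik}$ for $1\le i<k$. Put $q=2/3$ and $b_i(t)=q^i+8q^kt$ for $0\le i\le k$. For $1\le i<k$,
\[
m_{i,i-1}(b_{i-1}-b_i)+m_{ik}(b_k-b_i)=\tfrac12m_{i,i-1}q^i+m_{ik}(q^k-q^i)\le8q^k=\dot b_i,
\]
and for $i=k$ the left side is at most $4q^k$.

Regard the weights as given functions of time. The quantities $2-y_i$, $1\le i\le k$, solve the corresponding linear cooperative system. They start at zero, and the boundary value satisfies $2-y_{-1}\le1\le b_0$. By comparison, $2-y_i\le b_i$. The same argument gives $y_{-i}-1\le b_i$.

For $t\le q^{-k}/64$ and $i\ge4$ we have $b_i\le q^4+1/8<1/3$. Since $k\ge6$, at least $n/4$ entries of $\by$ are then above $5/3$, and at least $n/4$ are below $4/3$. Hence $\Var_p(\by)\ge1/144$ and $\gamma\ge1/576>10^{-3}$.\hfill$\square$

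\subsection{Proof of Corollary~\ref{cor:co}}

System \eqref{eq:co} is an averaging system, so $\max_i|x_i|$ is nonincreasing. By \eqref{eq:main}, it differs from $\dot\bx=-[\bz(\infty)]\mc L\bx$ by an integrable forcing term. The semigroup of the latter system converges to $\one p^\top$. Variation of constants and dominated convergence then show that $\bx(t)$ tends to a consensus. By linearity, its value is $\tilde p^\top\bx(0)$ for a deterministic probability vector $\tilde p$. Its mean is $\theta$. Since $\sigma_i^2p_i=v^*$ for all $i$,
\begin{equation}\label{eq:veta}
v_\eta=\sum_i\sigma_i^2\tilde p_i^2=v^*+\sum_i\sigma_i^2(\tilde p_i-p_i)^2 .
\end{equation}

The vector with entries $p_i\hat z_i$ is proportional to $\mu$, and $\mu^\top\mc L=0$. Thus, for any scalar $c$,
\[
\frac d{dt}\,p^\top\bx(t)=-\sum_ip_i\hat z_i\Big(\frac1{y_i(t/\eta)}-c\Big)(\mc L\bx(t))_i .
\]
Take any initial vector with $\max_i|x_i(0)|\le1$, and let $c$ be the midpoint of the range of $\by^{-1}(t/\eta)$. The right side is then at most $\Omega\osc\by^{-1}(t/\eta)$ in absolute value. Moreover, $\osc\by^{-1}\le\min\{1,\rho-1\}$. Integrating, maximizing over $\bx(0)$ and using \eqref{eq:main}, we get
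\[
\|\tilde p-p\|_1\le\eta\Omega\,(Ct_*+1/\lambda)\le(C+1)\,\eta\,\Omega\,t_* .
\]
With \eqref{eq:veta}, this proves the bound.

For $n=2$ we have $p_1\hat z_1W_{12}=p_2\hat z_2W_{21}=\Omega/2$. Taking $\bx(0)=(0,1)^\top$ gives
\[
\frac{\tilde p_2-p_2}\eta=\frac\Omega2\int_0^\infty\Big(\frac1{y_1(t)}-\frac1{y_2(t)}\Big)\big(x_2(\eta t)-x_1(\eta t)\big)\,dt .
\]
The second factor in the integral lies in $(0,1]$ and tends to $1$ pointwise as $\eta\to0$. The first is integrable. If $\bz(0)\notin\mc Z^*$ it never vanishes, because a nonconstant solution cannot reach an equilibrium in finite time. The integral therefore has a nonzero limit, and the last claim follows from \eqref{eq:veta}.\hfill$\square$

\end{document}
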